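# How Many Moments Are Needed to Regenerate a Weighted Random Dot Product Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted random dot product graph (WRDPG) describes a network through low-rank moment matrices, and replicates can be sampled from finitely many of them by maximum entropy. Whether these replicates support valid inference was left open. We answer this question for the joint law of statistics at all $N$ nodes, including the entire spectral embedding and the weighted degree sequence. Laws are compared over all Borel sets, after adding a Gaussian jitter that may be polynomially smaller than the standard error. At average degree $N^\alpha$, the joint law of the first $K$ moment embeddings is determined by $K\lfloor 2+1/\alpha\rfloor$ moments of the weights, and by no fewer. When moments are estimated from one graph of average degree $\Delta$, regeneration from $3K$ moments recovers the joint law of the studentized errors. At a fixed jitter level the error is $N^{1/2+o(1)}/\Delta$, which is minimax optimal. Maximum entropy regeneration fails with one moment fewer. No method succeeds if $\Delta\le\sqrt N$, or if the errors are not studentized. We assume neither a parametric form nor smoothness of the weight distributions.

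**Keywords:** Random weighted graph · Random dot product graph · Network bootstrap · Moment matching · Total variation

## 1 Introduction

A network is usually observed only once, so its sampling variability must be assessed through a model. In the random dot product graph (RDPG), node $i$ has a latent position $x_i$, and an edge joins $i$ and $j$ with probability $x_i^\top x_j$. The positions are estimated by the adjacency spectral embedding (ASE), whose individual rows are asymptotically normal [1]. Gallagher et al. [9] extended this theory to weighted graphs with a low-rank mean.

Marenco et al. [14] model the entire weight distribution. Their WRDPG gives each node a sequence of positions satisfying $\mathbb EW_{ij}^k=x_i[k]^\top x_j[k]$, and estimates them by embedding the entrywise powers $W^{(k)}$. They then generate new graphs from the maximum entropy distributions that match a few estimated moments. In Sections 4.3 and 5 of [14] they ask for a bootstrap theory for this procedure. They identify two obstacles: only finitely many moments are retained, and entropy maximization imposes its own shape on the weights.

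The question matters most for statistics that use all nodes together, such as clusterings, rankings and simultaneous confidence regions. Existing theory mainly treats one kind of statistic at a time. Levin and Levina [12] bootstrap U-statistics of the latent positions of a binary RDPG, and approximate whole networks in a graph-matching Wasserstein distance. Shao and Le [16] analyze bootstrap bias for subgraph counts with fixed edge probabilities. Xie and Zhang [21] derive a second-order eigenvector expansion and use it to bootstrap one studentized entry. Chang and Cape [4] find the limit law of the largest row error under Gaussian noise. For the degree sequence of an Erdős–Rényi graph, the full joint law is accessible through enumeration [15]. We are not aware of a bootstrap result over all Borel sets for the entire embedding, even in the binary case.

### 1.1 Proposed approach and contributions

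We compare random arrays in the smoothed total variation distance (see, e.g., [10])
$$
\mathrm{TV}_\varepsilon(T,T')=\sup_{B\text{ Borel}}\big|\mathbb P(T+\varepsilon Z\in B)-\mathbb P(T'+\varepsilon Z\in B)\big|,\qquad 0<\varepsilon\le1,
$$
where $Z$ is an independent standard Gaussian array. The entries of $T$ will fluctuate on the unit scale, and $\varepsilon$ may be a negative power of $N$. A small distance means that every procedure applied to the jittered array behaves alike in the two models. Some jitter is unavoidable: integer weights give degrees on a lattice, while continuous weights with the same first moments do not.

We obtain three results.

1. **Moment truncation.** At average degree $N^\alpha$, exactly $K\lfloor2+1/\alpha\rfloor$ moments are needed to reproduce the joint law of the first $K$ embeddings (Corollary 4.2). For the ordinary ASE this means three moments when $\alpha>1/2$, four when $1/3<\alpha\le1/2$, and so on.
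2. **Bootstrap validity.** Any regeneration from $3K$ estimated moments with controlled tails reproduces the joint law of all studentized errors when $\alpha>1/2$ (Theorem 4.3). The particular shape selected by maximum entropy has no asymptotic effect.
3. **Optimality.** The number of moments, the studentization, the degree threshold and the rate in this bootstrap theorem cannot be improved (Theorem 4.5).

The proofs build on Lindeberg replacement [5, 17]. Moment matching and studentization are classical ways to improve bootstrap accuracy [11, 13], also in high dimensions [7, 22]. Here they are necessary for consistency. Our main tool, Lemma 3.2, says that a bounded smoothed function cannot be sensitive to all nodes at once. Combined with the fact that an edge affects mainly its endpoints, this saves a factor $\sqrt N$ over the usual replacement bound. That factor is what makes the moment count sharp.

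Section 2 specifies the model and the statistics. Section 3 proves two comparison theorems, and Section 4 applies them to graph generation. Auxiliary expansions and lower bounds are proved in the appendices.

### Notational conventions

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for Euclidean, operator and Frobenius norms, and $\mathbf e_k$ for a basis vector. An $N\times m$ array is viewed as a vector with $N$ blocks. The index $e=\{i,j\}$ ranges over unordered pairs of distinct nodes. Constants $c,C$ depend only on the assumptions and on the fixed statistic under study.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$. We write $Y\prec y$, or $Y=O_\prec(y)$, if $|Y|\le N^\gamma y$ w.o.p. for every $\gamma>0$. These statements are uniform over indices and over models with the same constants. Variables whose expectations we take have polynomially bounded moments, so exceptional events contribute less than any power of $1/N$.

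## 2 Weighted RDPG model

### 2.1 Model specification

Let $W$ be symmetric, with zero diagonal and independent entries above the diagonal. We condition on the latent positions. For a sparsity factor $\rho=\rho_N\in(0,1]$, put
$$
\Delta=N\rho,\qquad \delta=\Delta^{-1/2}.
$$
Throughout, $\Delta\ge N^{c_0}$ for a fixed $c_0>0$. Note that $\delta\ge N^{-1/2}$.

**Assumption 1 (at order $L$).** For $1\le k\le L$ there is $X[k]\in\mathbb R^{N\times d_k}$, with fixed $d_k$ and rows $x_i[k]^\top$, such that
$$
\mathbb EW_{ij}^k=\rho\,x_i[k]^\top x_j[k]\ \ (i\ne j),\qquad |x_i[k]|\le C,\qquad G_k:=X[k]^\top X[k]/N\succeq cI.
$$

**Assumption 2.** For every integer $q\ge1$, $\mathbb E|W_{ij}|^q\le C_q\rho$.

When $\rho=1$, Assumption 2 covers uniformly sub-Weibull weights of any index. We write $M_k=\rho X[k]X[k]^\top$.

### 2.2 Estimation of latent positions and node features

The ASE $\hat X[k]$ consists of the top $d_k$ eigenvectors of $W^{(k)}/\rho$, scaled by the square roots of their eigenvalues. We rotate it to minimize $\|\hat X[k]-X[k]\|_F$. On exceptional events where a statistic is undefined, it is given an arbitrary value.

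**Definition 2.1.** A *feature of order $K$* is a vector $\hat u\in\mathbb R^N$ obtained from $\mathbf 1$, $\rho\mathbf 1$ and the columns of $\hat X[1],\dots,\hat X[K]$ by a fixed finite sequence of the following operations:

- (F1) apply a smooth compactly supported function $\psi$, node by node, to several features;
- (F2) average, $\hat u\mapsto N^{-1}\mathbf 1\mathbf 1^\top\hat u$;
- (F3) aggregate over neighbors, $\hat u\mapsto\Delta^{-1}W^{(k)}\hat u$, with $k\le K$.

Its *population value* $u$ is given by the same formula with $X[k]$ and $M_k$ replacing $\hat X[k]$ and $W^{(k)}$. A feature is *global* if it is a smooth function of averages.

Features concentrate around their bounded population values (Proposition 3.3). By inserting a cutoff, we may therefore use any $\psi$ that is smooth near a fixed compact set containing those values.

To studentize, we need the first-order coefficient $a_{ij}$ of $(W_{ij},\dots,W_{ij}^K)^\top/\Delta$ in $\hat u_i$. It is defined recursively:

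- it is zero for deterministic inputs and for averages;
- it is $G_k^{-1}x_j[k]\mathbf e_k^\top$ for $\hat X[k]$;
- under (F1) it follows the chain rule at the population values;
- it is $u_j\mathbf e_k^\top$ for the output of (F3).

Now let $\hat u_i\in\mathbb R^m$ collect $m$ features. Under Assumption 1 at order $2K$, define
$$
\Sigma_i=\frac1N\sum_{j=1}^Na_{ij}\Lambda_{ij}a_{ij}^\top,
$$
$$
\Lambda_{ij}(k,k')=x_i[k+k']^\top x_j[k+k']-\rho\,(x_i[k]^\top x_j[k])(x_i[k']^\top x_j[k']).
$$
For the ASE, $\Sigma_i$ is the finite-sample form of the covariance in [14, Corollary 3.1].

Every entry of $a_{ij}$ is a finite sum of products $u_iv_j$ of population values. Also, $\Delta^{-1}M_ku=X[k](X[k]^\top u/N)$. Hence $\Sigma_i$ is computed from the latent positions by (F1) and (F2) alone. Substituting the ASEs gives a matrix $\hat\Sigma_i$ of features of order $2K$ with population value $\Sigma_i$.

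Given also a vector $\hat\vartheta$ of global features of order $K$, we study the arrays $T=(T_i)_{1\le i\le N}$ and $S=(S_i)_{0\le i\le N}$ defined by
$$
T_i=\sqrt\Delta\,(\hat u_i-u_i),\qquad S_i=\hat\Sigma_i^{-1/2}T_i,\qquad S_0=\sqrt{N\Delta}\,(\hat\vartheta-\vartheta).
$$
Results about $S$ require a nondegeneracy condition.

**Assumption 3.** $\Sigma_i\succeq cI$ for every $i$.

### 2.3 Examples

Features include ASE coordinates, row-normalized embeddings, weighted degrees, average neighbor degrees and homomorphism densities of rooted trees. They also include the output of any fixed number of smooth message-passing layers. Global features include separated leading eigenvalues and plug-in subgraph densities computed from the ASE. The factor $\rho$ is treated as known, but it cancels from the studentized embedding errors.

## 3 Asymptotic results

### 3.1 Moment truncation

**Theorem 3.1.** *Fix $K\ge1$ and $r\ge2$. Let $W,W'$ satisfy Assumption 2, and Assumption 1 at order $K$ with the same positions. Suppose $\mathbb EW_{ij}^k=\mathbb E(W'_{ij})^k$ for all $i\neq j$ and $k\le rK$. Then, for any fixed collection of features of order $K$,*
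$$
\mathrm{TV}_\varepsilon(T,T')\prec\varepsilon^{-(r+1)}\sqrt N\,\Delta^{-(r-1)/2}.
$$

The proof has two ingredients. The first starts from a standard Hermite bound (see, e.g., [8]) and turns it into a bound for each node.

**Lemma 3.2.** *Let $f(x)=\mathbb P(x+\varepsilon Z\in B)$ on $\mathbb R^{N\times m}$. Then $\|\nabla^sf\|_F\le\sqrt{s!}\,\varepsilon^{-s}$. Moreover, there are $\Gamma_l(x)\ge0$ with $\sum_l\Gamma_l(x)\le C\sqrt N$ such that, whenever $|y-x|\le\varepsilon$,*
$$
|\nabla^sf(y)[v^1,\dots,v^s]|\le(s-1)!\,\varepsilon^{-s}\Big(\sum_l\Gamma_l(x)|v^1_l|\Big)|v^2|\cdots|v^s|.
$$

*Proof.* We have $\nabla^sf(x)=\varepsilon^{-s}\mathbb E[\mathbf 1_B(x+\varepsilon Z)\mathrm{He}_s(Z)]$, where $\mathrm{He}_s$ is the Hermite tensor. For a symmetric tensor $A$, $\mathbb E\langle A,\mathrm{He}_s(Z)\rangle^2=s!\|A\|_F^2$. Cauchy–Schwarz gives the first claim. In particular, the Taylor series of $f$ and of its derivatives converge everywhere.

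Let $\nabla_l$ be the gradient in block $l$, and set
$$
\Gamma_l(x)=\sum_{n\ge0}\frac{2^n\varepsilon^{n+1}}{n!}\|\nabla_l\nabla^nf(x)\|_F .
$$
By Minkowski's inequality, $(\sum_l\Gamma_l^2)^{1/2}\le\sum_n2^n\sqrt{(n+1)!}/n!\le C$. Thus $\sum_l\Gamma_l\le C\sqrt N$. Expanding at $x$ and using $\binom n{s-1}\le2^n$ gives
$$
\|\nabla_l\nabla^{s-1}f(y)\|_F\le\sum_{n\ge s-1}\frac{\varepsilon^{n-s+1}}{(n-s+1)!}\|\nabla_l\nabla^nf(x)\|_F\le(s-1)!\,\varepsilon^{-s}\Gamma_l(x).\qquad\square
$$

The second ingredient removes the eigenvectors and bounds the influence of one edge. Call a feature *elementary* if it is built as in Definition 2.1, but from the deterministic columns of $X[k]$ instead of those of $\hat X[k]$. It is then a smooth function of the variables $w_e=(W_e,\dots,W_e^K)^\top$, defined for arbitrary $w_e\in\mathbb R^K$. Write $\partial_e$ for differentiation in $w_e$, and $w^{e\to v}$ for $w$ with $w_e$ replaced by $v$. The following is proved in Appendix A.

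**Proposition 3.3.** *Suppose Assumption 1 at order $K$ and Assumption 2 hold.*

*(a) Every feature, elementary or not, satisfies $\max_i|\hat u_i-u_i|\prec\delta$. Up to any prescribed power of $1/N$, every feature agrees w.o.p. with an elementary feature having the same $u$ and the same $a_{ij}$. The formula for the latter does not depend on the model.*

*(b) Fix an elementary feature and an integer $n$. For $\kappa\ge2$, call $w$ $\kappa$-good if $\max_e|w_e|\le\kappa$ and $\max_i\sum_j|w_{ij}|\le\kappa\Delta$. For such $w$ there are $\omega_{el}\ge0$ with*
$$
\sum_l\omega_{el}\le\kappa^C,\qquad\sum_e\omega_{el}\le\kappa^CN,\qquad\|\partial_e^s\hat u_l(w^{e\to v})\|\le\Delta^{-s}\omega_{el}
$$
*for all $|v|\le\kappa$ and $1\le s\le n$.*

**Proof of Theorem 3.1.** We may assume that the claimed bound is at most one. Then $\varepsilon^{r+1}\ge\delta^{r-2}$, so $\delta/\varepsilon\le N^{-c}$. Take $f$ as in Lemma 3.2. Since $|\nabla f|\le1/\varepsilon$, Proposition 3.3(a) lets us assume that the features are elementary. Put $\Phi(w)=f(T(w))$.

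Let $\mu_e,\mu'_e$ be the laws of $w_e$ in the two models. Draw the $w_e$ independently from $(1-t)\mu_e+t\mu_e'$, and let $\phi(t)=\mathbb E\Phi(w)$. Then
$$
\phi'(t)=\mathbb E\sum_e\int\Phi(w^{e\to v})\,(\mu_e'-\mu_e)(dv).\tag{1}
$$
Take $\kappa=N^\gamma$ with $\gamma$ small. By Lemma A.1, $w$ is $\kappa$-good w.o.p. Fix such a $w$. On the ball $|v|\le\kappa$,
$$
\|\partial_e^sT_l\|\le\delta^{2s-1}\omega_{el}\le\delta^s\omega_{el}.
$$
In particular, $|T(w^{e\to v})-T(w)|\le\kappa^C\delta\le\varepsilon$. Lemma 3.2 and the chain rule give, throughout this ball,
$$
\|\partial_e^{r+1}\Phi\|\le\kappa^C(\delta/\varepsilon)^{r+1}\sum_l\Gamma_l(T(w))\,\omega_{el}.
$$
The point at which $\Gamma_l$ is evaluated does not depend on $e$.

Expand the integrand of (1) at $v=0$ to degree $r$. The Taylor polynomial has degree at most $rK$ in the underlying weight, so it integrates to zero. The region $|v|>\kappa$ contributes less than any power of $1/N$. Finally, $\int|v|^{r+1}(\mu_e+\mu_e')(dv)\le C\rho$. Summing first over $e$ and then over $l$,
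$$
|\phi'(t)|\le\kappa^C\rho\,(\delta/\varepsilon)^{r+1}N\sqrt N=\kappa^C\varepsilon^{-(r+1)}\sqrt N\delta^{r-1}.
$$
Integrate over $t\in[0,1]$. $\square$

### 3.2 Stability under estimation of the moments

Estimated moments have relative errors of order $\delta$ at every node. These errors are visible in the joint law of $T$. Studentization cancels their leading effect.

**Theorem 3.4.** *Let $W,W'$ satisfy Assumption 1 at order $2K$ and Assumptions 2 and 3. Suppose that, for some $\tau\in[\delta,1]$ and all $i\ne j$,*
$$
|x_i[k]-x_i'[k]|\le\tau\ \ (k\le2K),\qquad|\mathbb EW_{ij}^k-\mathbb E(W_{ij}')^k|\le\rho\tau\ \ (k\le3K).
$$
*Form $S,S'$ from the same features of order $K$, each aligned and centered using its own positions. Then*
$$
\mathrm{TV}_\varepsilon(S,S')\prec\varepsilon^{-4}\sqrt N\,\tau^2.
$$

We need a second-order expansion, also proved in Appendix A. For eigenvectors, a related expansion appears in [21]. Write $\eta_e=w_e-\mathbb Ew_e$ and $\Lambda_e=\rho^{-1}\mathrm{Cov}(w_e)$, in agreement with Section 2.2. Call $R\in\mathbb R^N$ a *remainder* if
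$$
|R|\prec\sqrt N\delta^2\qquad\text{and}\qquad|\mathbb ER|\prec\sqrt N\delta^3.
$$
In the next statement, the node indices $i,j,l$ are distinct.

**Proposition 3.5.** *Under the assumptions of Proposition 3.3, an elementary feature satisfies $T_i=\ell_i+Q_i+R_i$, where $R$ is a remainder and*
$$
\ell_i=\delta\sum_ja_{ij}\eta_{ij},\qquad Q_i=\delta\beta_i+\frac\delta N\sum_eb_{ie}\eta_e+\delta^3\sum_{j,l}\big(\eta_{ij}^\top F_{ijl}\eta_{il}+\eta_{ij}^\top H_{ijl}\eta_{jl}\big).\tag{2}
$$
*The coefficients are deterministic and bounded. They are Lipschitz, in the entrywise maximum norm, in the positions and the $\Lambda_e$. Only $\beta$ depends on the $\Lambda_e$. For two elementary features, up to a remainder,*
$$
\delta\,\tilde T_iT_i=\delta^3\sum_{j,l}(\tilde a_{ij}\eta_{ij})(a_{il}\eta_{il})+\frac\delta N\sum_j\tilde a_{ij}\Lambda_{ij}a_{ij}^\top.\tag{3}
$$

**Proof of Theorem 3.4.** We may assume $\varepsilon^4\ge\sqrt N\tau^2$, which implies $\varepsilon\ge\delta^{1/4}$.

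*Step 1: reduction to polynomials.* Append $\sqrt\Delta(\hat\vartheta-\vartheta)$ to every row $S_i$, $i\ge1$. Summing the $N$ jittered copies and dividing by $\sqrt N$ recovers the jittered $S_0$. It therefore suffices to compare the enlarged rows. Pass to elementary features, with $\eta_e\in\mathbb R^{2K}$. Call its first $K$ coordinates *low* and the others *high*.

Write $\hat\Sigma_i^{-1/2}=\Sigma_i^{-1/2}+\delta\tilde T_i$, so that $S_i=\Sigma_i^{-1/2}T_i+\delta\tilde T_iT_i$. By (2) and (3), we may replace the enlarged array by a polynomial $P=\ell+Q$ of the form (2), at cost $O_\prec(\sqrt N\delta^2/\varepsilon)$. From now on $a,\beta,b,F,H$ denote the coefficients of $P$. We use four facts.

- (i) Mixed moments of $\eta_e$ of total degree at most $3K$ in the weight differ between the models by $O(\rho\tau)$.
- (ii) The coefficients differ by $O(\tau)$. Indeed, (3) involves no covariance between two high coordinates.
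- (iii) High coordinates occur only in the $F$-terms.
- (iv) The matrices $N^{-1}\sum_{j\ne i}a_{ij}\Lambda_{ij}a_{ij}^\top$ differ by $O(1/N)$. To this accuracy they equal the identity on studentized coordinates and zero elsewhere.

*Step 2: interpolation.* Interpolate the coefficients linearly in $t\in[0,1]$, and denote derivatives in $t$ by dots. Let $\mu_e,\mu_e'$ now be the two laws of $\eta_e$. Draw the $\eta_e$ independently from the centered laws $\mu_e^t=(1-t)\mu_e+t\mu_e'$.

Since $P$ is affine in each $\eta_e$, we can write $P=P_e+V_e\eta_e$ with $P_e,V_e$ independent of $\eta_e$. Split $V_e=A_e+B_e$ into the contributions of $\ell$ and $Q$. For $e=\{i,j\}$, the matrix $A_e$ is deterministic, has only low columns, and is supported on blocks $i,j$. It satisfies $\|A_e\|\le C\delta$ and $\|\dot A_e\|\le C\delta\tau$. By Lemma A.1, block $l$ of $B_e$ satisfies
$$
\|B_{e,l}\|\prec\delta^2\mathbf 1\{l\in e\}+\delta/N+\delta^3(|\eta_{li}|+|\eta_{lj}|),
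$$
with $\eta_{ll}=0$. Hence $\|B_e\|\prec\delta^2$ and $\sum_e\|B_{e,l}\|\prec N\delta$.

Take $f$ as in Lemma 3.2, put $\Gamma_l=\Gamma_l(P)$, and define
$$
\lambda_e=\delta(\Gamma_i+\Gamma_j)+\sum_l\Gamma_l\|B_{e,l}\|.
$$
Then $\rho\sum_e\lambda_e\prec\sqrt N/\delta$. Call an error attached to $e$ *negligible* if it is $O_\prec(\varepsilon^{-4}\rho\lambda_e\delta\tau^2)$. Negligible errors sum to the claimed bound.

For $\phi(t)=\mathbb Ef(P)$ we have
$$
\phi'(t)=\mathbb E\nabla f(P)[\dot Q]+\sum_e\mathbb E(I_e+J_e),
$$
$$
I_e=\int\nabla f(P_e+V_ev)[\dot A_ev]\,\mu_e^t(dv),\qquad J_e=\int f(P_e+V_ev)\,(\mu_e'-\mu_e)(dv).
$$
By (ii) and Lemma A.1, $|\dot Q|\prec\sqrt N\delta\tau$, which bounds the first term. In Taylor remainders we may restrict to $|v|\le N^\gamma$. All evaluation points then lie within $\varepsilon$ of $P$ w.o.p., so Lemma 3.2 applies. Below we suppress factors of $1/\varepsilon$, of which there are at most four.

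*Step 3: expansion.* Expand $\nabla f$ in $I_e$ at $P_e$. The constant term integrates to zero. The second-order remainder is $O_\prec(\rho\tau\lambda_e\delta^2)$. In the first-order term, replacing $V_e$ by $A_e$, and then $P_e$ by $P$, costs the same amount. Thus, up to negligible errors,
$$
I_e=\rho\,\langle\nabla^2f(P),\dot A_e\Lambda_eA_e^\top\rangle.
$$

Expand $J_e$ at $P_e$ to third order. The constant and linear terms vanish. The following contributions are negligible.

- The fourth-order remainder is $O_\prec(\rho\lambda_e\delta^3)$.
- Cubic terms with only low coordinates are $O_\prec(\rho\tau\lambda_e\delta^2)$, by (i).
- Other cubic terms are $O_\prec(\rho\lambda_e\delta^3)$, because a high column of $V_e$ has norm $O_\prec(\delta^2)$.
- Quadratic terms with two high coordinates are $O_\prec(\rho\delta^4(\Gamma_i+\Gamma_j))$, because by (iii) high columns are supported on blocks $i,j$.
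- Other quadratic terms containing $B_e$ are $O_\prec(\rho\tau\lambda_e\delta^2)$, by (i).

In the one remaining term, replacing $P_e$ by $P$ costs $O_\prec(\rho\tau\lambda_e\delta^2)$. Up to negligible errors, therefore,
$$
J_e=\tfrac12\rho\,\langle\nabla^2f(P),A_e\dot\Lambda_eA_e^\top\rangle.
$$

*Step 4: cancellation.* Put $\Omega(t)=\rho\sum_eA_e\Lambda_eA_e^\top$. We have shown that
$$
\phi'(t)=\tfrac12\mathbb E\langle\nabla^2f(P),\dot\Omega\rangle+O_\prec(\varepsilon^{-4}\sqrt N\tau^2).
$$
Off-diagonal blocks of $\dot\Omega$ are $O(\tau/N)$. Each diagonal block of $\Omega$ has second derivative $O(\tau^2)$, and its endpoint values differ by $O(1/N)$ by (iv). Its first derivative is therefore $O(\tau^2)$. Consequently
$$
\|\dot\Omega\|_F\le C(\tau+\sqrt N\tau^2)\le C\sqrt N\tau^2.
$$
The bound $\|\nabla^2f\|_F\le\sqrt2\,\varepsilon^{-2}$ completes the proof. $\square$

**Remark 3.1 (Subgraph counts).** When $\rho=1$, both theorems also allow, as a global feature, the weighted injective count of any fixed simple graph on $h$ vertices, divided by $N^h$ and centered at its mean. The count is affine in each $w_e$ and satisfies Proposition 3.3(b) with $\omega_{el}=\kappa^C/N$. Its linear part in $\eta$ is a $b$-term. Every higher-order part is a multilinear form whose terms span at least three nodes, so its coefficients have Euclidean norm $O(N^{-3/2})$. Decoupling and repeated use of Rosenthal's inequality make it $O_\prec(N^{-3/2})$. Thus Proposition 3.5 holds as well.

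## 4 Graph generation

### 4.1 Prescribed latent positions

The dependence on $N$ and $\Delta$ in Theorem 3.1 is sharp, already for the ASE of a weighted Erdős–Rényi graph. The proof is in Appendix B.

**Theorem 4.1.** *Fix $K\ge1$ and $r\ge2$, and put $g=\sqrt N\Delta^{-(r-1)/2}$. There are two weighted Erdős–Rényi models whose moments agree through order $(r+1)K-1$, one with maximum entropy weights, such that $T=\sqrt\Delta(\hat X[K]-X[K])$ satisfies*
$$
\mathrm{TV}_\varepsilon(T,T')\ge\begin{cases}c,&g\ge1,\\N^{-\gamma}g,&g<1,\end{cases}
$$
*for all $\varepsilon\le1$, every $\gamma>0$ and large $N$. The distance tends to one if $g\to\infty$.*

**Corollary 4.2.** *Let $\Delta=N^\alpha$ with $0<\alpha\le1$, and let*
$$
L=K\lfloor2+1/\alpha\rfloor.
$$
*In the setting of Theorem 3.1, matching $L$ moments gives $\mathrm{TV}_\varepsilon(T,T')\to0$ with $\varepsilon=N^{-c}$ for some $c>0$. Matching $L-1$ moments does not suffice, even with $\varepsilon=1$.*

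*Proof.* Apply Theorem 3.1 with $r=L/K$ and Theorem 4.1 with $r=L/K-1$. $\square$

Since $L\ge3K$, the $2K$ moments in the rowwise central limit theorem never suffice to determine the joint law.

### 4.2 Estimated latent positions

Call $W^*$ an *admissible regeneration* if the following holds w.o.p. Conditionally on $W$, its edges are independent, satisfy Assumption 2 with fixed constants, and obey
$$
\mathbb E[(W^*_{ij})^k\mid W]=\rho\,\hat x_i[k]^\top\hat x_j[k],\qquad k\le3K.
$$
Compute $S^*$ from $W^*$, with the $\hat X[k]$ serving as the true positions for alignment and centering.

**Theorem 4.3.** *Suppose Assumption 1 at order $3K$ and Assumptions 2 and 3 hold. For any admissible regeneration,*
$$
\sup_{B\text{ Borel}}\big|\mathbb P(S^*+\varepsilon Z\in B\mid W)-\mathbb P(S+\varepsilon Z\in B)\big|\prec\frac{\sqrt N}{\varepsilon^4\Delta}.
$$

*Proof.* Proposition 3.3(a) gives $|\hat x_i[k]-x_i[k]|\prec\delta$ for $k\le3K$. Hence, w.o.p., the conditional law of $W^*$ satisfies Assumptions 1 and 3 with slightly weaker constants. It also satisfies the remaining hypotheses of Theorem 3.4 with $\tau=N^\gamma\delta$, for any small $\gamma>0$. That theorem is uniform over such models. $\square$

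For dense graphs the bound tends to zero with $\varepsilon=N^{-c}$, for any $c<1/8$. Whenever the bound tends to zero, every Borel function of the jittered array has asymptotically valid bootstrap quantiles, even if the function changes with $N$. Indeed, its bootstrap and true distribution functions are uniformly close. Coverage is asymptotically exact if the true distribution is continuous. For embedding coordinates, the unknown common rotation drops out of any rotation-invariant function.

The usual Bernoulli bootstrap for a binary RDPG is admissible when the edge probabilities lie in $[c\rho,1-c]$. We now verify admissibility of the mixed scheme in [14, Section 4.3]. That scheme estimates $p_{ij}=\mathbb P(W_{ij}\ne0)$ from the ASE of the binarized graph. It then draws nonzero weights from the maximum entropy law on a set $\mathcal W$ with moments $\rho\,\hat x_i[k]^\top\hat x_j[k]/\hat p_{ij}$.

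**Proposition 4.4.** *Let $\mathcal W$ be a compact interval or a finite set, and let $\mathcal M$ be the convex hull of $\{(y,\dots,y^{3K}):y\in\mathcal W\}$. Besides Assumption 1 at order $3K$ and Assumption 2, suppose that:*

- *the binarized graph satisfies Assumption 1 at order one, with $c\rho\le p_{ij}\le1-c$;*
- *the vectors $(\mathbb E[W_{ij}^k\mid W_{ij}\ne0])_{k\le3K}$ lie in a fixed compact subset of the interior of $\mathcal M$.*

*Then maximum entropy regeneration from $3K$ moments exists w.o.p. and is admissible. For complete graphs, one may drop the first condition and set $\hat p_{ij}=1$.*

*Proof.* By Proposition 3.3(a), $\hat p_{ij}/p_{ij}=1+O_\prec(\delta)$, and the estimated conditional moments are within $O_\prec(\delta)$ of the true ones. They therefore lie in the interior of $\mathcal M$ w.o.p. The mean map of a minimal exponential family with compact support is a diffeomorphism onto the interior of the convex support [3, Theorem 3.6]. Thus a density proportional to $\exp(\sum_{k\le3K}\theta_ky^k)$ has exactly these moments, and it maximizes entropy. Assumption 2 holds because $\mathcal W$ is bounded and $\hat p_{ij}\le C\rho$. $\square$

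### 4.3 Optimality

In the next theorem, proved in Appendix B, $T$ and $S$ are the raw and studentized errors of $\hat X[K]$ alone.

**Theorem 4.5.** *The following hold for all $\varepsilon\le1$ and large $N$.*

*(a) Let $\Delta\ge N^{1/2+c_1}$ with $c_1>0$. There is a weighted Erdős–Rényi model satisfying the hypotheses of Theorem 4.3 and Proposition 4.4 for which maximum entropy regeneration from $3K-1$ moments has bootstrap error at least $c$ w.o.p.*

*(b) Consider binary RDPGs with $K=d_1=1$ and $x_i\in[x_0/2,2x_0]$, for a small constant $x_0>0$. Every estimator of the law of $T+\varepsilon Z$ has, on some such model, total variation error at least $c$ with probability at least $1/2$.*

*(c) The conclusion of (b) holds for $S+\varepsilon Z$ when $\Delta\le\sqrt N$. When $\Delta>\sqrt N$, it holds with $c$ replaced by $N^{-\gamma}\sqrt N/\Delta$, for every $\gamma>0$.*

## 5 Conclusions

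Finitely many WRDPG moments determine the joint behavior of embeddings and smooth network statistics across all nodes, and sparsity fixes how many are needed. Above average degree $\sqrt N$, three estimated moments and studentization give a rate-optimal bootstrap for the entire ordinary ASE, whichever admissible distribution is used to match them.

Three limitations remain. We have not removed the jitter for smooth weight densities, where this may be possible. The threshold $\sqrt N$ concerns the studentized array, and higher-order pivots might work in sparser graphs. Finally, statistics such as betweenness and geodesic distance, which need not be functions of our features, are not covered.

## Appendix A Proofs of Propositions 3.3 and 3.5

**Lemma A.1.** *Let $\zeta_e$ be independent centered vectors of fixed dimension with $\mathbb E|\zeta_e|^q\le C_q\rho$ for all $q$. Let $\mathcal E$ contain at least $N-1$ edges. Write $e'\sim e$ if the two edges share exactly one node. For bounded deterministic matrices $F_{ee'}$,*
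$$
\sum_{e\in\mathcal E}\zeta_e\prec\sqrt{\rho|\mathcal E|},\qquad\sum_{e\in\mathcal E}\sum_{e'\sim e}\zeta_e^\top F_{ee'}\zeta_{e'}\prec\sqrt{\rho|\mathcal E|\Delta}.
$$
*In the scalar case, the symmetric matrix $(\zeta_{ij})$ has norm $O_\prec(\sqrt\Delta)$.*

*Proof.* Rosenthal's inequality bounds the $q$-th moment of the first sum by $C_q((\rho|\mathcal E|)^{q/2}+\rho|\mathcal E|)$. In the second sum, replacing $(\zeta_{e'})$ by an independent copy costs only a constant factor in $L^q$ [6, Theorem 3.1.1]. Each inner sum then has $L^q$ norm $O(\sqrt\Delta)$. Apply Rosenthal's inequality conditionally to the outer sum. Markov's inequality with large $q$ gives both claims. For the last claim, truncate at $N^\gamma$, recenter, and apply the matrix Bernstein inequality [18] with variance parameter $O(\Delta)$. $\square$

In particular, $\sum_j|W_{ij}|^k\prec\Delta$. For a fixed $k$, write $X=X[k]$, $G=G_k$ and
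$$
E=\Delta^{-1}W^{(k)}-XX^\top/N.
$$
Then $E_{ij}=\delta^2\eta_{ij,k}$ for $i\ne j$, $E_{ii}=-|x_i|^2/N$, and $\|E\|\prec\delta$.

**Proof of Proposition 3.3(a).** All three operations are Lipschitz in the maximum norm with constant $O_\prec(1)$. Also $(Eu)_i\prec\delta$ for bounded deterministic $u$. Induction gives $\max_i|\hat u_i-u_i|\prec\delta$ for elementary features. It remains to approximate the ASE by elementary features.

Put $D=\hat X-X$. Weyl's inequality gives $\|\hat X\hat X^\top-XX^\top\|\le2N\|E\|$ w.o.p. The Procrustes bound [20, Lemma 5.4] states that
$$
\|D\|_F^2\le\frac{\|\hat X\hat X^\top-XX^\top\|_F^2}{2(\sqrt2-1)\lambda_{\min}(X^\top X)}.
$$
Hence $\|D\|_F\le C\sqrt N\|E\|$. Alignment makes $X^\top D$ symmetric. The eigenvector equation $\Delta^{-1}W^{(k)}\hat X=\hat X\hat X^\top\hat X/N$ therefore becomes $DG+XX^\top D/N=\mathcal R(D)$, where
$$
\mathcal R(D)=EX+ED-\big(XD^\top D+2DX^\top D+DD^\top D\big)/N.
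$$
The map $\mathcal L(Y)=YG+GY$ has a bounded inverse. Multiplying the equation by $X^\top/N$ gives $X^\top D/N=\mathcal L^{-1}(X^\top\mathcal R(D)/N)$. Thus
$$
D=\Psi(D):=\big[\mathcal R(D)-X\mathcal L^{-1}\big(X^\top\mathcal R(D)/N\big)\big]G^{-1}.\tag{4}
$$

For large $C$, w.o.p. the map $\Psi$ preserves the Frobenius ball of radius $C\sqrt N\|E\|$ and has Lipschitz constant $O(\|E\|)$ there. The iterates $D_0=0$, $D_{n+1}=\Psi(D_n)$ consequently satisfy $\|D-D_n\|_F\prec\sqrt N\delta^{n+1}$. A fixed $n$ achieves any prescribed polynomial accuracy.

Each iteration is a composition of (F1)–(F3), with cutoffs that are inactive w.o.p. Hence $X+D_n$ is elementary, with population value $X$. Since $D_n$ has population value zero, only $EX$ contributes to the first-order coefficient. That coefficient is $G^{-1}x_j\mathbf e_k^\top$, as required. $\square$

**Proof of Proposition 3.3(b).** Feature values at all the points $w^{e\to v}$ are at most $\kappa^C$. We construct the weights by induction, starting from zero for deterministic inputs.

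Under (F1), each term in a derivative of order $s$ is a bounded factor times a product of input derivatives of total order $s$. Since $\omega_{el}\le\kappa^C$, we may take $\kappa^C$ times the sum of the input weights. Under (F2), take $N^{-1}\sum_j\omega_{ej}$. Under (F3), the product rule permits
$$
\omega_{el}^{\mathrm{new}}=\Delta^{-1}\sum_j|w_{lj}|\,\omega_{ej}+\kappa^C\mathbf 1\{l\in e\}.
$$
The last term accounts for differentiating or moving the factor $w_e$ itself. Both required sum bounds are preserved, because $(|w_{lj}|/\Delta)$ has row and column sums at most $\kappa$. $\square$

**Proof of Proposition 3.5.** We use induction. Deterministic inputs have $T=0$. By Lemma A.1 and Proposition 3.3(a), $T_i,\ell_i\prec1$ and $Q_i\prec\delta$. Independence gives
$$
\mathbb E[\eta_eQ_i]=O(\rho\delta/N),\qquad\mathbb E[\ell_iQ_i]=O(1/N),\qquad\mathbb E\ell_i^3=O(\delta).\tag{5}
$$
The same bounds hold when the factors come from different features. Moreover, for bounded deterministic $F_{ij}$,
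$$
\delta^3\sum_j\eta_{ij}^\top F_{ij}\eta_{ij}=\frac\delta N\sum_j\operatorname{tr}(F_{ij}\Lambda_{ij})+O_\prec(\delta^2),\tag{6}
$$
and the error has mean zero.

*Smooth maps.* Taylor expansion at the population value gives
$$
T_i^{\mathrm{new}}=\psi'[T_i]+\tfrac\delta2\psi''[\ell_i,\ell_i]+\Big\{\delta\psi''[\ell_i,Q_i]+\tfrac{\delta^2}6\psi'''[\ell_i,\ell_i,\ell_i]\Big\}+O_\prec(\delta^3+\delta|R_i|).
$$
The term in braces is a remainder by (5), and so is the last term. In the second term, products of distinct edges give an $F$-term. Repeated edges give a $\beta$-term and a remainder, by (6). The same calculation proves (3).

*Averages.* Consider more generally $N^{-1}\sum_jh_{ij}T_j$, with bounded deterministic $h_{ij}$. The linear part becomes a $b$-term. The $\beta$-terms, $b$-terms and remainders keep their form. The averaged quadratic terms have mean zero, and by Lemma A.1 they are $O_\prec(\delta/\sqrt N)$. They therefore form a remainder.

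*Aggregation.* Here
$$
T^{\mathrm{new}}=N^{-1}XX^\top T+\sqrt\Delta\,Eu+E\ell+EQ+ER.
$$
The first term is an average of the kind just treated. The second has entries $\delta\sum_{j\ne i}u_j\eta_{ij,k}-\delta\rho|x_i|^2u_i$. For the third,
$$
(E\ell)_i=\delta^3\sum_{j\ne i}\sum_{l\ne j}\eta_{ij,k}\,a_{jl}\eta_{jl}+E_{ii}\ell_i.
$$
The terms with $l\ne i$ form an $H$-term, those with $l=i$ are handled by (6), and $E_{ii}\ell_i$ is a remainder. Finally, $EQ$ and $ER$ are remainders by $\|E\|\prec\delta$ and (5).

Each new coefficient is formed by sums, products and averages of earlier coefficients, population values, derivatives of $\psi$ and, for $\beta$ only, the $\Lambda_e$. Boundedness and the Lipschitz property follow. $\square$

## Appendix B Proofs of the lower bounds

Convolution decreases total variation, so it suffices to take $\varepsilon=1$. We may also pass to elementary features. The array $S$ is then itself $\sqrt\Delta$ times an elementary feature with population value zero. The next lemma thus applies to both $T$ and $S$.

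**Lemma B.1.** *Let $T,T'\in\mathbb R^N$ be scaled errors of elementary features in two models with bounded weights. For $|c_l|\le1$, set $Y=N^{-1/2}\sum_lc_l\chi(T_l+Z_l)$. Define $Y'$ likewise, and let $g=|\mathbb EY-\mathbb EY'|$.*

- *If $|\chi'(y)|\le C(1+|y|)$, then $\mathrm{TV}_1(T,T')\ge g^2/(g^2+C)$.*
- *If $\chi'$ is bounded, then $\mathrm{TV}_1(T,T')\ge c_q\min(g,1)^{q/(q-1)}$ for every $q\ge2$.*

*Proof.* Let $\Phi(w)=\mathbb E[Y\mid w]$. With bounded weights, $w$ is $\kappa$-good w.o.p. for a constant $\kappa$. In the first case, Proposition 3.3(b) and Cauchy–Schwarz give
$$
|\Phi(w^{e\to v})-\Phi(w^{e\to0})|^2\le CN^{-1}\delta^2|v|^2\sum_l(1+T_l^2)\,\omega_{el}.
$$
The Efron–Stein inequality yields $\operatorname{Var}\Phi\le CN^{-1}\sum_l\mathbb E(1+T_l^2)$, which is bounded by Proposition 3.5. The $Z_l$ add a bounded amount, so $\operatorname{Var}Y\le C$.

In the second case, on the same event,
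$$
V:=\sum_e\int|\Phi(w)-\Phi(w^{e\to v})|^2\mu_e(dv)\le CN^{-1}\delta^2\sum_e(|w_e|^2+\rho)\le C,
$$
where $\mu_e$ is the law of $w_e$. The inequality $\|\Phi-\mathbb E\Phi\|_{L^q}\le C\sqrt q\,\|\sqrt V\|_{L^q}$ from [2], together with Gaussian concentration in $Z$, gives $\|Y-\mathbb EY\|_{L^q}\le C_q$.

Now couple $Y,Y'$ maximally. Hölder's inequality gives $g\le\|Y-Y'\|_{L^q}\,\mathrm{TV}_1^{1-1/q}$. In the first case $\|Y-Y'\|_{L^2}^2\le g^2+C$, and in the second $\|Y-Y'\|_{L^q}\le g+C_q$. $\square$

**Proof of Theorem 4.1.** Put $n=r+1$. Let $\nu$ be uniform on $[1,2]$, so that it maximizes entropy. Let $\nu'$ have density $1+\frac12P_{nK}(2y-3)$, where $P_{nK}$ is the Legendre polynomial. Include each edge with probability $\rho/2$, and draw its weight from $\nu$ or $\nu'$. Moments below order $nK$ agree. Those of order $nK$ differ by $\rho m_*$ for a constant $m_*>0$. All positions $x_i[K]$ equal one constant $x>0$.

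The elementary version of $T$ depends only on the scalars $W_e^K$. Differentiating in these scalars gives, uniformly over the value of edge $e$,
$$
\partial_eT_l=\delta x^{-1}\mathbf 1\{l\in e\}+O_\prec(\delta^2).\tag{7}
$$
Indeed, for every elementary feature, $\Delta\,\partial_e\hat u_l$ equals $a_{lj}+O_\prec(\delta)$ if $e=\{l,j\}$, and is $O_\prec(\delta)$ if $l\notin e$. Under (F1) this follows from the chain rule and Proposition 3.3(a). Under (F2) and (F3), Proposition 3.3(b) shows that derivatives of the input contribute only $O_\prec(1/\Delta)$.

Take $\chi(y)=\cos(y-n\pi/2)$, so that $\chi^{(n)}=\cos$, and let $\Phi=N^{-1/2}\sum_l\chi(T_l)$. By (7) and Proposition 3.3(b), for $e=\{i,j\}$,
$$
\partial_e^n\Phi=N^{-1/2}\delta^n\big[x^{-n}(\cos T_i+\cos T_j)+O_\prec(\delta)\big],\qquad\partial_e^{n+1}\Phi\prec N^{-1/2}\delta^{n+1}.
$$
Apply (1) to this $\Phi$ and expand to degree $n$. Lower degrees cancel, leaving
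$$
\phi'(t)=\frac{m_*x^{-n}}{n!}\sqrt N\delta^{n-2}\Big(\frac1N\sum_i\mathbb E\cos T_i+o(1)\Big).
$$
By Proposition 3.5 and Lyapunov's central limit theorem, the average is $\exp(-\operatorname{Var}(\ell_1)/2)+o(1)\ge c$, uniformly in $t$. Hence $\phi(1)-\phi(0)\ge c\sqrt N\delta^{r-1}$. Since $\mathbb E\chi(y+Z_1)=e^{-1/2}\chi(y)$, Lemma B.1 gives all the claims. $\square$

**Proof of Theorem 4.5(a).** Use the preceding models with $n=3$, and let the observed weights follow $\nu'$. By the argument for Proposition 4.4, the maximum entropy law depends smoothly on its first $3K-1$ moments near those of $\nu$. Also $3K-1\ge2K$. Theorem 3.4 therefore applies w.o.p., with $\tau=N^\gamma\delta$, to the regenerated graph and the $\nu$-model. Their studentized arrays are at distance $o(1)$.

It remains to separate the $\nu$- and $\nu'$-models. Write $\Sigma$ for the common value of $\Sigma_i$. The first-order coefficient of $\eta_{ij,2K}$ in $\hat\Sigma_i^{-1/2}$ is $-\frac12\Sigma^{-3/2}x^{-2}$. That of $\eta_{ij,K}$ in $\hat x_i[K]$ is $x^{-1}$. By (3), the coefficients $\beta_i$ of the two studentized arrays differ by
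$$
-\tfrac12\Sigma^{-3/2}x^{-3}m_*(1-1/N).
$$
Apply Lemma B.1 with $\chi(y)=y$ and $c_l=1$. The mean gap is at least $c\sqrt N\delta\ge c$. $\square$

**Proof of Theorem 4.5(b) and (c).** The Varshamov–Gilbert lemma provides $e^{cN}$ sign vectors of the form $\sigma=(s,-s)$ at pairwise Hamming distance at least $cN$. Append a zero if $N$ is odd. Set $x_i=x_0(1+\theta\delta\sigma_i)$, with $\theta>0$ a small constant.

The Kullback–Leibler divergence between any two of these graph laws is at most $C\theta^2\rho N^2\delta^2=C\theta^2N$. For small $\theta$, Fano's inequality shows that every rule for identifying $\sigma$ errs with probability at least $1/2$ on some model [19, Chapter 2]. It therefore suffices to separate the target laws pairwise by the claimed amounts. For a pair $\sigma,\sigma'$, we use Lemma B.1 with $c_l=(\sigma_l-\sigma_l')/2$.

The averages $m_q=N^{-1}\sum_jx_j^q$ do not depend on $\sigma$, and
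$$
\Sigma_i=\Sigma(x_i),\qquad\Sigma(y)=m_2^{-2}(m_3y-\rho m_4y^2).
$$
For (b), take $\chi(y)=y^2$. By Proposition 3.5 and (5), $\sum_i|\mathbb ET_i^2-\Sigma(x_i)|\prec N\delta^2$. For small $x_0$, the derivative $\Sigma'$ is bounded away from zero near $x_0$. The mean gap is thus at least $c\sqrt N\delta\ge c$, which proves (b).

For (c), we compute $\beta_i$ by applying the rules in the proof of Proposition 3.5 to (4). Only $EX$, $ED$ and $XD^\top D/N$ contribute to the $\beta$-coefficient of $\mathcal R(D)$. Up to $O(1/N)$, that coefficient is $h(x_i)$, where
$$
h(y)=\frac{m_1}{m_2}y^2-2\rho y^3-\frac yN\sum_j\Sigma(x_j).
$$
Equations (4) and (3) then show that the studentized array has $\beta_i=\beta(x_i)+O(1/N)$, with
$$
\beta(y)=\Sigma(y)^{-1/2}\Big[\frac{h(y)}{m_2}-\frac y{2m_2^2N}\sum_jx_jh(x_j)-\frac12\Sigma'(y)\Big].
$$
This function does not depend on $\sigma$. In $C^1$ near $z=1$,
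$$
x_0\,\beta(x_0z)=z^{3/2}-z^{1/2}-\tfrac12z^{-1/2}+O(x_0^2)+o(1).
$$
The explicit part has derivative $5/4$ at $z=1$. Hence $\beta'\ge c$ near $x_0$ when $x_0$ is small.

Take $\chi(y)=y$. The $\beta$-terms give a mean gap of at least $c\sqrt N\delta^2=c\sqrt N/\Delta$, while remainders contribute only $O_\prec(\sqrt N\delta^3)$. Lemma B.1 with large $q$ proves (c). $\square$
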